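# Decomposing Colored Bipartite Networks into Exact Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the edges of $K(n,n)$ be colored red or blue. We ask when the whole graph can be partitioned into $n$ perfect matchings with prescribed numbers $r_1,\dots,r_n$ of red edges. For all sufficiently large $n$, and all sequences with the correct sum whose terms differ by at most 2, we show that parity is the only obstruction: the partition exists iff every edge lies in enough $2\times2$ subgraphs with an odd number of red edges. The condition can be tested with two matrix multiplications, and it is not sufficient when the terms may differ by 3. It follows that for large $n$ every coloring has a 1-factorization whose red counts differ by at most 2, which is best possible.

**Key words** exact matching, 1-factorization, Latin square, $0$–$1$ cost matrix, parity obstruction.

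## 1 Introduction

Suppose that $n$ workers rotate through $n$ jobs in $n$ periods, each worker doing each job once, and that the cost of each period is specified. Given a $0$–$1$ cost matrix $c=(c_{ij})$ and integers $r_1,\dots,r_n$, we seek a $0$–$1$ array $(x_{ijk})$ satisfying

$$\sum_i x_{ijk}=\sum_j x_{ijk}=\sum_k x_{ijk}=1\quad\text{for all values of the free indices},\tag{1}$$

$$\sum_{i,j}c_{ij}x_{ijk}=r_k,\qquad k=1,\dots,n.\tag{2}$$

Call edge $(i,j)$ of $G=K(n,n)$ red if $c_{ij}=1$ and blue otherwise, and let $\rho$ be the number of red edges. A *requirement sequence* is an integer sequence $r_1,\dots,r_n$ with sum $\rho$, and its *spread* is $\max r_k-\min r_k$. A solution of (1), (2) is a *solution factorization*.

The problem for a single period was settled by Karzanov [4] and by Yi, Murty and Spera [9]; see also Aharoni et al. [1]. Its answer depends on the presence of an *odd* $2\times2$ subgraph, one with 1 or 3 red edges.

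Less is known about factorizations. Kotlar and Ziv [6] determined when there is one in which every matching contains both colors. Ai, He, Im and Lee [2] showed that in a complete graph all red counts can be brought within $o(n)$ of their average, and their argument also applies to $G$. Factorizations in which every matching has a large color imbalance are studied in [2] and by Xue and Zhou [8]. We know of no earlier criterion for prescribed counts under an arbitrary coloring, and no earlier constant bound on the spread that can be attained.

For an edge $e=(i,j)$, let $N(e)$ be the number of odd $2\times2$ subgraphs containing $e$. Let $t(e)$ be the number of indices $k$ with

$$r_k\not\equiv \deg_R(i)+\deg_R(j)+n\,c_{ij}\pmod 2,$$

where $\deg_R$ is the red degree.

**Theorem 1.** *There is an $n_0$ such that the following holds for $n\ge n_0$ and every coloring of $G$. A requirement sequence of spread at most 2 has a solution factorization iff $N(e)\ge t(e)$ for every edge $e$.*

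Section 3 treats colorings with many odd subgraphs. It relabels the nodes at random and switches 4-cycles, as in [2], and uses a flow to make the counts exact. Sections 4 to 6 treat the other colorings, where the obstruction can occur. There we first meet the counts and then repair the nodes covered twice, a plan used for one matching in [9]. Section 7 gives consequences. We do not estimate $n_0$.

## 2 Some Preliminaries

We identify edges with cells of an $n\times n$ array. A *line* is a row or a column. A solution factorization is then a Latin square in which symbol $k$ occupies $r_k$ red cells. Throughout, $n$ is sufficiently large.

Following [1], a coloring $c'$ is *rigid* if $c'_{ij}\equiv u_i+v_j\pmod 2$ for some $u,v$. These are the colorings with no odd $2\times2$ subgraph, and also those in which the red counts of all perfect matchings have the same parity $p(c')$ [1, 9]. Let $D(c')$ be the set of cells where $c$ and $c'$ differ. Let $t(c')$ be the number of $k$ with $r_k\not\equiv p(c')$. Consider the condition

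$$t(c')\le |D(c')|\quad\text{for every rigid }c'.\tag{3}$$

**Lemma 1.** *Condition (3) is necessary for a solution factorization. It holds iff $N(e)\ge t(e)$ for all $e$.*

**Proof.** A perfect matching whose red count does not have parity $p(c')$ must meet $D(c')$. This gives necessity.

For $e=(i,j)$, the unique rigid coloring agreeing with $c$ on row $i$ and column $j$ is $c^e_{i'j'}\equiv c_{i'j}+c_{ij'}+c_{ij}$. It has $|D(c^e)|=N(e)$ and $t(c^e)=t(e)$. If $c'$ violates (3), then $|D(c')|<n$. So some row and some column miss $D(c')$, and $c'$ is one of the $c^e$. ∎

**Lemma 2.** *For every integer sequence there is one of spread at most 2 with the same sum and, term by term, the same parities.*

**Proof.** While two terms differ by at least 3, move 2 from the larger to the smaller. The sum of squares decreases. ∎

We use four known facts.

**(F1)** Fix $\gamma>0$. Take a family of cells, or of ordered $2\times2$ subarrays, in which no two members share a line. Permute the rows and columns independently and uniformly at random, and let $Z$ count the members landing in a given set of positions. If $\mu\ge\max(\mathbb EZ,\gamma\log^2n)$, then $|Z-\mathbb EZ|\le\gamma\mu$ with probability $1-n^{-\omega(1)}$. This follows from McDiarmid's inequality [7], since a transposition changes $Z$ by at most 2, and $Z\ge s$ is certified by at most $4s$ values of the permutations.

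**(F2)** (Keevash [5, Theorem 1.7].) For each $p>0$ there are $\xi>0$ and $h$ such that the following holds for large $n$. Let a tripartite graph have parts of sizes between $n/2$ and $n$, and let every node have equally many neighbors in the two other parts. Suppose that for each part $V$, any $s\le h$ nodes outside $V$ have $(1\pm\xi)p^s|V|$ common neighbors in $V$. Then the edges can be partitioned into triangles.

**(F3)** (Bollobás [3].) For some constant $\Delta$ and all large $n$, there is a graph $H$ on $n$ nodes, of maximum degree at most $\Delta$, in which at least $|U|$ edges leave each set $U$ of at most $n/2$ nodes. Hence, by max-flow min-cut, integer demands with sum 0 and absolute values at most $K$ can be met by an integer flow of at most $K$ on each edge.

**(F4)** Suppose a line of a partial Latin square has $m$ empty cells. If each of them admits at least $m/2$ of the missing symbols, and each missing symbol is admitted by at least $m/2$ of them, then the line can be filled. This follows from Hall's theorem.

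## 3 Colorings Far from Rigid

A partial Latin square is *$\delta$-sparse* if at most $\delta n$ of its lines are full, every other line has at most $\delta n$ entries, and every symbol occurs at most $\delta n$ times.

**Lemma 3.** *For each $\varepsilon\in(0,1)$ there is a $\delta>0$ with the following property for large $n$. Let $P$ be $\delta$-sparse, and let $L$ be obtained from any Latin square by randomly permuting its rows and columns. With probability $1-o(1)$, $P$ has a completion that retains, outside the cells of $P$, all but $\varepsilon n$ of the occurrences in $L$ of each symbol.*

**Proof.** Regard entries as triangles in the complete tripartite graph on rows, columns and symbols. A triangle of $L$ *clashes* if it shares an edge with a triangle of $P$. Let $v$ be a node other than a full line. At most $2\delta n$ triangles through $v$ clash in an edge at $v$. The edges opposite a node of $L$ form a uniformly random perfect matching, and $|P|\le\delta n^2$. So by (F1), with probability $1-o(1)$, every such $v$ lies in at most $4\delta n$ clashing triangles. Fix an $L$ with this property.

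Select each triangle of $L$ independently with probability $p=\varepsilon/2$. Fix a part $V$ and $s\le h$ nodes outside it. For all but $h^2$ nodes $x\in V$, the edges joining $x$ to these nodes lie in $s$ distinct triangles. Different nodes $x$ involve different triangles. By the Chernoff bound we may fix a selection whose union has $(p^s+o(1))n$ common neighbors in every such instance.

Add to $P$ the triangles of $L$ that are neither selected nor clashing. The uncovered edges avoid the full lines, and every node has equally many of them to the two other parts. At each node other than a full line, they differ from the selected edges in $O(\delta n)$ places. For small $\delta$, (F2) partitions them into triangles. Each symbol has lost at most $(p+4\delta+o(1))n\le\varepsilon n$ of its cells. ∎

In particular there is a constant $\delta_0\in(0,0.01)$ such that every $\delta_0$-sparse partial Latin square can be completed. Put $d=\min|D(c')|$, the minimum being over rigid $c'$.

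**Theorem 2.** *The following hold for large $n$.*

*(i) There is an absolute constant $\gamma>0$ such that, if $d\ge n\log^2n$, every requirement sequence with all $|r_k-\rho/n|\le\gamma d/n$ has a solution factorization.*

*(ii) For each $\alpha>0$ there is a $\delta>0$ such that, if $d\ge\alpha n^2$ and all $|r_k-\rho/n|\le\delta n$, every $\delta$-sparse partial Latin square extends to a solution factorization.*

**Proof.** Place the graph $H$ of (F3) on the symbols, and let $\eta>0$ be small compared with $\delta_0/\Delta$. For each edge $kl$ of $H$ we plant $\lfloor\eta n\rfloor$ Latin $2\times2$ subsquares on the symbols $k,l$, all in different cells. At each step we avoid the lines that contain $k$ or $l$ or already have $\delta_0n/2$ entries. This excludes $O(\Delta\eta n/\delta_0)$ lines. Once two rows are chosen, their filled cells exclude at most $\delta_0n$ more columns. So the planting succeeds, and the result is $\delta_0$-sparse. Complete it, and permute rows and columns at random to obtain $L$.

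Switching the two symbols in a subsquare moves

$$c_{ij}+c_{i'j'}-c_{ij'}-c_{i'j}\tag{4}$$

red cells from one symbol to the other. Let $\kappa$ be the probability that (4) is nonzero for a random ordered $2\times2$ subarray. The distribution of (4) is symmetric about 0. Since $N(e)\ge d$ for all $e$, it equals $\pm1$ with probability at least $d/n^2$. In particular $\kappa\ge d/n^2$.

By (F1), with probability $1-o(1)$ the following holds for each edge of $H$ and each sign. At least $\eta\kappa n/3$ of the subsquares for that edge have a value (4) of that sign, and at least $\eta d/(3n)$ of these have absolute value 1. So any integer amount up to $\eta\kappa n/3$ can be moved along the edge, in either direction.

By averaging, choose $(i,j)$ so that (4), as a function of $(i',j')$, has at most $\kappa n^2$ nonzero values. Its sum over a perfect matching differs from the red count by a constant. Put $\gamma=\eta/20$ and apply (F1) to each of the values $\pm1,\pm2$. With probability $1-o(1)$, all red counts in $L$ are within $\gamma\kappa n$ of $\rho/n$. The corrections needed are then at most $\eta\kappa n/10$, and (F3) proves (i).

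For (ii), first apply Lemma 3 to $L$ with $\varepsilon=\eta\alpha/100$, taking $\delta\le\varepsilon$. Each red count changes by at most $\varepsilon n$. For each edge of $H$, all but $2\varepsilon n$ subsquares survive outside the prescribed cells. The capacities remain at least $\eta\kappa n/4$ and the demands at most $\eta\kappa n/10$, so (F3) applies again. ∎

## 4 Some Exchange Procedures

Colorings close to a rigid one will be reduced to the following setting.

**Definition 1.** Let $A'$ be a set of $a$ rows and $B'$ a set of $b$ columns, where $0\le a\le b\le n/2$. Column $j$ has *sign* $\sigma_j=1$ if $j\in B'$, and $\sigma_j=-1$ otherwise. Each cell of column $j$ is given a *level*, either $0$ or $\sigma_j$. Its *weight* is its level plus 1 if its row is in $A'$, and is its level otherwise.

We are also given integer *targets* $\tau_1,\dots,\tau_n$, of spread at most 2, whose sum is the total weight. Adjoin a row 0 with entries of weights $-\tau_1,\dots,-\tau_n$. These entries belong to no column. An entry is *odd* if its weight is odd. The data form a *system* if:

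- **(S1)** No line, including row 0, contains more than half of all the odd entries.
- **(S2)** Each line other than row 0 has at most $0.505n$ odd entries. For any three lines, where lines other than row 0 may be repeated, the numbers of odd entries add up to at most $1.99n$.

An *assignment* distributes the entries of each row $0,\dots,n$ among the $n$ symbols, one to each, without regard to columns. Let $W_k$ be the total weight held by $k$, so that $\sum W_k=0$. The assignment is *exact* if every $W_k$ is 0. In that case every symbol holds an even number of odd entries.

Two symbols $k,m$ *exchange* a row by trading their entries in it. The *difference* of the row is the weight of the entry of $k$ minus that of $m$. It lies in $[-2,2]$.

**Lemma 4.** *A sequence of integers in $[-2,2]$ with sum 0 can be partitioned into blocks of the forms $(0)$, $(1,-1)$, $(2,-2)$ and $\pm(2,-1,-1)$. If two given terms share a block in every such partition, then one of the following holds.*

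*(A) They are the only two odd terms.*

*(B) They are $2$ and $-2$.*

*(C) They are $2s$ and $-s$, where $s=\pm1$, and a third term equals $-s$.*

**Proof.** Pair terms $1$ with terms $-1$ for as long as possible. The odd terms left over have one sign and are even in number, so each pair of them can be joined to a term $\pm2$ of the opposite sign. The remaining nonzero terms cancel in pairs.

For the second claim we need only consider two odd terms in one block when another block also has odd terms. If the other block contains a term equal to one of the two, interchange these equal terms. Otherwise the blocks are $(2,-1,-1)$ and $(-2,1,1)$, and we regroup them as three pairs. Either way the two terms are separated. ∎

Every block has 0 or 2 odd terms. Exchanging the rows of a block changes no $W_k$.

**Lemma 5.** *Every system has an exact assignment.*

**Proof.** Minimize $\sum W_k^2$, and suppose the minimum is positive. If $W_k-W_l\ge3$, exchanging a row of positive difference is an improvement. So all totals lie in $\{-1,0,1\}$, and both $1$ and $-1$ occur.

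Let $W_k=1$ and $W_l=-1$. If some row has odd difference, then either a row has difference $1$, or two rows have differences $-1$ and $2$. Exchanging these is an improvement. Hence all symbols with nonzero total have their odd entries in the same set $\pi$ of rows, and $|\pi|$ is odd.

Let $W_m=0$. The differences of $k$ and $m$ sum to 1. Suppose at least three are odd. Append a term $-1$ and apply Lemma 4 to find a block of actual rows with two odd terms. Exchanging it changes the set of odd rows of $k$, contrary to the preceding paragraph. So the set of odd rows of $m$ differs from $\pi$ in exactly one row.

If $\pi=\{i\}$, each symbol has at least as many odd entries in row $i$ as outside it, and $k$ has more. This contradicts (S1). If $|\pi|\ge3$, fix three rows of $\pi$. Each symbol has odd entries in at least two of them, contradicting (S2). ∎

Call a system *thin* if it has at most $1.9n$ odd entries. In an exact assignment for a thin system, at least $0.05n$ symbols hold no odd entry. We write $R_e$ for the row of an entry $e$.

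**Lemma 6.** *A thin system has an exact assignment in which each symbol holds either no odd entry, or two that do not share a column.*

**Proof.** A symbol with four or more odd entries can pass two of them, by a block exchange, to a symbol with none. So there are exact assignments with at most two odd entries per symbol. Among these, minimize the number of *spoiled* symbols, those whose two odd entries share a column.

Suppose $k$ holds odd cells $e,f$ in column $\ell$. By (S1), some symbol $m$ holds two odd entries $x,y$ outside $\ell$. Apply Lemma 4 to the differences of $k$ and $m$. If a block contains just one of $R_e,R_f$, exchange it. Then each of the two symbols has one odd entry in $\ell$ and one outside, which is an improvement.

Case (A) is impossible, since $R_x$ would be a third row of odd difference. Case (B) is impossible, since levels $1$ and $-1$ do not occur in one column. So (C) holds, say with difference $2s$ at $R_e$. It follows that $\ell$ has sign $s$ and that

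$$\text{the levels in }(R_e,R_f)\text{ are }(s,0)\text{ for }k\text{ and }(-s,s)\text{ for }m.\tag{5}$$

As $e$ and $f$ are odd, $R_e\notin A'$ and $R_f\in A'$. The cell of $m$ in $R_e$ is odd; let it be $x$. Its column $\ell'$ has sign $-s$, and $R_y$ has difference $-s$.

Row $R_f$ has at least $a$ cells in columns of sign $-s$, while $\ell'$ has only $a-1$ cells in the other rows of $A'$. So some symbol $z$ holds one of the former cells, $q$, and none of the latter. We have $z\ne k,m$.

*Case 1: $q$ has level 0.* Then $q$ is odd. Let $g$ be the other odd entry of $z$. Exchange $R_f$ between $k$ and $z$, so that their odd entries become $\{e,q\}$ and $\{f,g\}$. If $g\notin\ell$, this is an improvement. If $g\in\ell$, then $g\notin R_e$, so $z$ has level 0 in $R_e$. Now exchange $R_e$ and $R_f$ between $z$ and $m$. The assignment stays exact, and their odd entries become $\{x,g\}$ and $\{f,y\}$. None of the three symbols is spoiled.

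*Case 2: $q$ has level $-s$.* Exchange $R_f$ and $R_y$ between $k$ and $m$, and then $R_f$ between $k$ and $z$. Now $W_k=0$, $W_z=2s$ and $W_m=-2s$. The odd entries of $k$ are $\{e,y\}$, those of $m$ are $\{x,f\}$, and those of $z$ are unchanged. The differences of $z$ and $m$ sum to $4s$. If a row in which both entries are even has difference $2s$, exchange it to obtain an improvement.

Otherwise, in each row, $s$ times the difference is at most the number of odd entries held there by $z$ and $m$. So $z$ has two odd entries $g,g'$, and equality holds in every row. If one of them lies in $R_e$, call it $g'$; it is not in $\ell$. If neither does, take $g'\notin\ell$ when possible. Both $R_f$ and $R_g$ have difference $s$. Exchanging them restores exactness, and gives $z$ the odd entries $\{f,g'\}$ and $m$ the odd entries $\{x,g\}$.

If $g$ were in $\ell'$, the difference $s$ would force it to have level 0. Being odd, it would then lie in a row of $A'$, against the choice of $z$. So $k$ and $m$ are not spoiled, and $z$ is spoiled only if it was before. This is again an improvement. ∎

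## 5 Solution of a Special Case

**Theorem 3.** *Fix $C\ge2$, let $n$ be large, and put $\lambda=\log^Cn$. Suppose a system has at most $\lambda n$ cells of nonzero weight. Then some partial Latin square fills all these cells and gives each symbol $k$ total weight $\tau_k$. It can be chosen with at most $\lambda^8$ full lines, at most $2n/\lambda^6$ entries in each other line, and at most $\lambda^8$ occurrences of each symbol.*

**Proof.** *Mark* all cells of nonzero weight. In each row with more than $n/10$ such cells, mark the other cells as well. Entries of row 0 are not marked. At most $11\lambda n$ cells are marked, and a column has at most $0.505n+a+10\lambda\le0.506n$ of them, because $a^2\le ab\le\lambda n$.

A line is *heavy* if it has at least $n/\lambda^6$ marked cells, and *light* otherwise. There are at most $22\lambda^7$ heavy lines, and in addition we regard row 0 as heavy. A *core cell* is a marked cell whose column is heavy and whose row is heavy or in $A'$. There are $n^{1/2+o(1)}$ core cells at most. Any other marked cell of a heavy column $j$ lies in a light row outside $A'$ and has weight $\sigma_j$.

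The *load* of a symbol is the number of marked cells it holds. A symbol holding $p\ge1$ marked cells of a column contributes $p-1$ to the *excess* of that column. We seek an exact assignment with no excess and with loads at most $\lambda^2$. For a thin system we maintain throughout that

$$\text{no symbol holds two odd cells of one column.}\tag{6}$$

**Step 1: the initial assignment.** Take the assignment of Lemma 6 if the system is thin, and that of Lemma 5 otherwise. If $k$ has load above $\lambda^2$, choose $m$ of load at most $220\lambda$, without odd entries in the thin case. Some block of rows has more marked cells of $k$ than of $m$, by at most 3. Exchange it. This preserves the conclusion of Lemma 6, and repetition brings all loads down to $\lambda^2$.

**Step 2: exchanges that add no excess.** In what follows, loads stay below $2\lambda^2$. We form a *team* of boundedly many symbols by starting from any symbol and adding others one at a time. A new member must hold no core cell, and no marked cell in a light line where an earlier member holds one. This excludes only $O(n/\lambda^4)$ symbols.

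Two members, the second holding no core cell, are *compared* as follows. In each heavy column, *link* marked cells of the first with marked cells of the second in as many disjoint pairs as possible. In the thin case, an odd cell of the first member has priority. The two rows of a link form one *piece*, and every other row is a piece by itself.

The second member's cell in a link lies in a light row, where the first member's cell is unmarked. So the pieces are disjoint. Define the difference of a piece by summing over its rows. Suppose the first member holds a marked cell $g$ in heavy column $j$, and the second has level $L$ in $R_g$. The piece containing $g$ has difference

$$\operatorname{level}(g)-\sigma_j\cdot[\,g\text{ is linked}\,]-L.\tag{7}$$

Thus all differences lie in $[-2,2]$, and Lemma 4 applies to pieces when the two totals are equal.

Exchanging a set of pieces does not increase the excess of a heavy column: if both members held marked cells there, both still do. It also preserves (6) there, by the priority rule. In a light column, all marked cells of the team began with one member. So no redistribution within the team raises the excess of that column above its initial value or violates (6). These observations remain valid after earlier exchanges in the team.

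In particular, a load between $\lambda^2$ and $2\lambda^2$ can be lowered as in Step 1, using blocks of pieces and a team member of load at most $\lambda^2/2$. It therefore suffices to lower a positive total excess, and restore exactness, by exchanging a bounded number of rows.

**Step 3: separating two cells.** Let $k$ hold marked cells $e,f$ in column $\ell$. In the thin case, choose them to include the odd cell of $k$ in $\ell$, if there is one. If $b\le n/\lambda^3$, we also bar from joining the team all symbols with level 1 in $R_e$ or $R_f$. In all, $O(n/\lambda^3)$ symbols are ineligible, and they hold $o(n)$ odd entries.

Form a team $\{k,m\}$ in which $m$ has no marked cell in $\ell$. In the thin case, take $m$ without odd entries; it then has no marked cell in any heavy column. Compare $k$ and $m$. The rows $R_e,R_f$ are pieces. If some block contains just one of them, exchanging it lowers the excess. Case (B) of Lemma 4 is impossible as before. We treat (C) here and (A) in Step 4.

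In case (C), we may name $e,f$ so that $\ell$ has sign $s$, (5) holds, and a third piece $X$ has difference $-s$. Since $m$ has level 1 in $R_e$ or $R_f$, we have $b>n/\lambda^3$. Every row has at least $b$ cells in columns of each sign. So we can add to the team a symbol $u$ whose level in $R_f$ is not $s$, and a symbol $v$ whose level in $R_e$ is not $-s$.

1. Suppose $u$ has level $-s$ in $R_f$. Exchange $R_f$ and $X$ between $k$ and $m$, then $R_f$ between $k$ and $u$. Now $W_k=0$, $W_u=2s$ and $W_m=-2s$. Compare $m$ and $u$. The differences sum to $-4s$, so one or two pieces have total difference $-2s$. Exchange them.

2. Suppose $v$ has level $s$ in $R_e$. Exchange $R_f$ and $X$ between $k$ and $m$, then $R_e$ between $m$ and $v$. Now $W_m=0$, $W_k=2s$ and $W_v=-2s$. Balance $k$ and $v$ as in item 1.

Otherwise both of these levels are 0. Exchange $R_f$ between $k$ and $m$, so that $W_k=s$ and $W_m=-s$, and continue as follows.

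3. If $u$ has no marked cell in $\ell$, exchange $R_f$ between $k$ and $u$, and then between $u$ and $m$.

4. If $v$ has a marked cell in $\ell$, exchange $R_e$ between $m$ and $v$. Link that cell with $e$. By (7) this piece has difference $s$; exchange it between $k$ and $v$. The choice of $e,f$ makes this link consistent with the priority rule.

5. If neither applies, exchange $R_f$ between $k$ and $u$, and $R_e$ between $m$ and $v$. Now $W_u=s$ and $W_v=-s$. Exchange between $u$ and $v$ the row of a marked cell of $u$ in $\ell$.

In each case the final assignment is exact. If $\ell$ is heavy, the first exchange lowered its excess. If $\ell$ is light, its excess has dropped because $e$ and $f$ end with different symbols.

**Step 4: case (A).** This case cannot occur in a thin system. There the pieces are single rows and $m$ has no odd entry, so $e$ and $f$ would both be odd, against (6). Assume the system is not thin.

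Exchange the block containing $R_e$ and $R_f$, and rename their new holder $k$. Apart from $e$ and $f$, it holds at most one core cell, $g$. Choose $m$ afresh. If a comparison of $k$ with $m$, now or below, is not of type (A), Step 3 finishes. If it is of type (A) and the piece of $g$ lies outside the block of $R_e,R_f$, exchange that block and start again, now without $g$. This restart occurs at most once. We may thus assume the following for both comparisons of $k$ with $m$ below:

$$\text{only }R_e,R_f\text{ have odd difference, and the piece of }g\text{, if any, has difference }\pm2.\tag{8}$$

The *signature* of $m$ lists its number of odd entries in each heavy line, and its number of odd cells in no heavy line. We claim that (8) determines the signature from the entries of $k$.

- By (7), a difference of $\pm2$ determines whether $g$ is linked, and also the level of $m$ in $R_g$.
- Every other heavy row is a piece whose parity is prescribed.
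- The symbol $m$ has no marked cell in $\ell$. In any other heavy column, all noncore marked cells of $k$ and $m$ are linked, since an unlinked one gives an odd piece.
- For the same reason, $m$ has no odd cell outside the heavy lines.

This proves the claim. We get a contradiction by changing the signature.

We first find a further team member $m'$ such that, in the comparison of $m$ with $m'$, the odd pieces with no marked cell of $\ell$ outnumber those with one. The latter are just the rows of the marked cells of $m'$ in $\ell$.

Suppose $m$ has no odd entry. Then the odd pieces correspond to the odd entries of $m'$. The system has more than $1.39n$ odd entries outside $\ell$ and at most $0.505n$ in $\ell$. The ineligible symbols hold only $o(n)$ of them, so a suitable $m'$ exists.

Suppose instead that $m$ has two odd entries, and let $\ell_1,\ell_2$ be the heavy lines containing them, possibly the same column. By (S2), at least $0.005n$ symbols hold at most one odd entry in $\ell,\ell_1,\ell_2$, counted with multiplicity. Let $m'$ be an eligible one. If it has an odd entry in $\ell$, both chosen entries of $m$ give odd pieces. If it has none, at least one of them does. So $m'$ is suitable.

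By Lemma 4, some block for $m$ and $m'$ has two odd pieces and no marked cell of $\ell$. Exchange it. Then $m$ is still an admissible partner of $k$. Linked pieces of $m$ and $m'$ have difference 0, and each odd piece alters exactly one number in the signature. If the two odd pieces alter the same number, they do so in the same direction. Indeed, the unlinked marked cells of a heavy column all belong to one member, and odd cells in no heavy line belong to $m'$. So the signature has changed, contradicting (8).

**Step 5: filling the heavy lines.** We now have an exact assignment without excess. Rename the symbols so that $k$ holds $-\tau_k$ in row 0, and write each symbol in its marked cells. This gives a partial Latin square with the required weights.

Fill the heavy columns in turn, and then the heavy rows that are not full. Each such line has at least $0.49n$ empty cells. Each line crossing it at an empty cell has at most $0.11n$ entries, and each symbol occurs at most $\lambda^2+22\lambda^7$ times. So (F4) applies, and the stated bounds follow. ∎

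## 6 The General Problem

**Proof of Theorem 1.** By Lemma 1 we must show that (3) is sufficient. By Theorem 2(i) we may assume $d<n\log^2n$.

Choose a rigid $c'$ minimizing $|D(c')|+t(c')/100$, and write $D=D(c')$ and $t=t(c')$. Then $|D|\le2n\log^2n$. Reversing $c'$ along a line that has $o$ cells of $D$ gives a rigid coloring of the opposite parity. This replaces $|D|$ by $|D|+n-2o$ and $t$ by $n-t$. So (3) and minimality give

$$t\le|D|,\qquad 2o\le|D|+t,\qquad 2o\le1.01n-0.02t.\tag{9}$$

Transpose the array, and interchange the colors (replacing $r_k$ by $n-r_k$), as needed. We may then assume that $c'$ is red exactly on $(A'\times B')\cup(A''\times B'')$, where $A'',B''$ are the complements of $A',B'$ and $a=|A'|\le b=|B'|\le n/2$. Put $Q=A'\times B'$ and

$$w_{ij}=c_{ij}-1+[\,i\in A'\,]+[\,j\in B'\,],\qquad \tau_k=r_k-n+a+b.$$

A perfect matching has $r_k$ red edges iff its weight is $\tau_k$. Also $w=2\cdot\mathbf 1_Q+w'$, where $w'$ is $\pm1$ on $D$ and 0 elsewhere. Exactly $t$ targets are odd. The weights have the form in Definition 1. The first two inequalities of (9) give (S1). The third gives $o\le0.505n$ and $t+2o\le1.99n$, hence (S2).

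*Case 1: $ab\le n\log^{30}n$.* Apply Theorem 3 with $C=31$ and complete the result by Lemma 3. All added cells have weight 0, so we are done.

In the remaining cases $\mu=ab/n>\log^{30}n$, and we first settle the parities. Form an auxiliary system with empty distinguished sets of rows and columns, and with weight $-1$ on $D$ and 0 elsewhere. Since $\sum\tau_k\equiv|D|\pmod2$, Lemma 2 supplies targets of spread at most 2 with sum $-|D|$ and the parities of the $\tau_k$. Conditions (S1) and (S2) are unchanged.

Theorem 3 with $C=3$ gives an $o(1)$-sparse partial Latin square $P$ filling $D$, in which each symbol occurs at most $\log^{24}n$ times. Let $w'(k)$ be the sum of $w'$ over the cells of symbol $k$. Then

$$x_k=\tfrac12\bigl(\tau_k-w'(k)\bigr)=\mu+O(\log^{24}n)$$

are integers with sum $ab$. It suffices to complete $P$ so that each symbol $k$ occurs $x_k$ times in $Q$.

*Case 2: $a\ge\delta_0n/3$.* Match $A'$ into $A''$ and $B'$ into $B''$. This exhibits $ab$ cell-disjoint odd $2\times2$ subarrays for the coloring $\mathbf 1_Q$. So that coloring differs from every rigid one in at least $ab$ cells. Apply Theorem 2(ii) to $\mathbf 1_Q$, the sequence $(x_k)$ and $P$.

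*Case 3: $a<\delta_0n/3$.* The empty cells of $Q$, which we call *new*, can be filled greedily, since each shares a line with at most $a+b+o(n)<n$ entries. Choose a filling that minimizes $\sum|y_k-x_k|$, where $y_k$ counts the occurrences of $k$ in $Q$. Suppose the minimum is positive.

Draw an arc $k\to m$ if $m$ is absent from the row and column of some new cell containing $k$. Let $Z$ consist of the symbols with $y_k>x_k$ and all symbols reachable from them. No symbol of $Z$ has $y_k<x_k$, since relabeling cells along a path would improve the filling. Thus each symbol of $Z$ occupies at least $(1-o(1))\mu$ new cells. So some row has at least $(1-o(1))|Z|b/n$ new cells with symbols in $Z$.

Every symbol outside $Z$ occurs in the row or column of any such cell. Therefore

$$n-|Z|\le b-|Z|b/n+a+o(n).$$

As $b\le n/2$, this gives $n-|Z|\le2a+o(n)$. Hence at least $0.9ab$ new cells have symbols in $Z$. Take $l$ with $y_l<x_l$. It lies outside $Z$, so each of these cells shares a line with an occurrence of $l$. But those lines cover at most $(1+o(1))\mu(a+b)<0.6ab$ cells of $Q$. This is a contradiction, so $y_k=x_k$ for all $k$.

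Now fill the unfinished rows of $A'$ by (F4). Each has at least $0.49n$ empty cells, while each symbol and each unfinished column has at most $a+o(n)$ entries. The result is $\delta_0$-sparse and fills $Q\cup D$. Any completion of it is a solution factorization. ∎

## 7 Consequences and Computational Complexity

**Corollary 1.** *Let $n\ge n_0$.*

*(i) Every coloring has a 1-factorization whose red counts differ by at most 2. If $d\ge n$, it has one whose red counts differ by at most 1.*

*(ii) $G$ can be partitioned into perfect matchings with exactly $r$ red edges each iff $\rho=rn$ and every edge $(i,j)$ with $\deg_R(i)+\deg_R(j)+nc_{ij}\not\equiv r\pmod2$ lies in at least $n$ odd $2\times2$ subgraphs.*

**Proof.** The red counts of any 1-factorization satisfy (3), which depends only on their parities. Apply Lemma 2 and then Theorem 1. If $d\ge n$, every sequence satisfies (3). Part (ii) is Theorem 1 for a constant sequence. ∎

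**Corollary 2.** *Let $n\ge n_0$. Let $d_0$ be the least number of edges whose recoloring gives every perfect matching an even red count, and let $n'\in\{n-1,n\}$ have the parity of $\rho$. The largest number of edge-disjoint perfect matchings with odd red counts is $\min(d_0,n')$.*

**Proof.** Edge-disjoint perfect matchings extend to a 1-factorization. The number $t$ of odd counts in a factorization satisfies $t\le d_0$ and $t\equiv\rho\pmod 2$, so $t\le t^*=\min(d_0,n')$.

A rigid coloring of parity 0 has an even number of red edges, so $t^*\equiv\rho\pmod 2$. By Lemma 2 there is a requirement sequence of spread at most 2 with $t^*$ odd terms. It satisfies (3) for parity 0 because $t^*\le d_0$. It satisfies (3) for parity 1 because $n-t^*\le n-t$ for an actual factorization. Theorem 1 applies. ∎

The number 2 is best possible in both Theorem 1 and Corollary 1(i). First let the red edges form a path of length 3. The sequence $(2,1,0,\dots,0)$ is attainable for large $n$, so $(3,0,\dots,0)$, which has equally many odd terms, satisfies (3). Yet no matching has three red edges. Next take the rigid coloring with $a=b=1$ and $n\ge3$. All red counts have the same parity, and $\rho=1+(n-1)^2$ is not divisible by $n$. So every factorization has spread at least 2.

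Finally, let $S$ be the matrix with entries $(-1)^{c_{ij}}$. Summing $S_{ij}S_{ij'}S_{i'j}S_{i'j'}$ over $(i',j')$ gives

$$N(i,j)=\tfrac12\bigl(n^2-S_{ij}\,(SS^{\mathsf T}S)_{ij}\bigr).$$

So for $n\ge n_0$ and spread at most 2, feasibility of (1), (2) can be decided with two $n\times n$ matrix multiplications and $O(n^2)$ further arithmetic operations. We do not know whether Theorem 1 holds for all $n$.

## 8 References

[1] R. Aharoni, N. Alon, E. Berger, M. Chudnovsky, D. Kotlar, M. Loebl and R. Ziv, "Fair representation by independent sets", arXiv:1611.03196.

[2] J. Ai, F. He, S. Im and H. Lee, "On high discrepancy 1-factorizations of complete graphs", arXiv:2503.17176.

[3] B. Bollobás, "The isoperimetric number of random regular graphs", *European Journal of Combinatorics*, 9 (1988) 241–244.

[4] A. V. Karzanov, "Maximum matching of given weight in complete and complete bipartite graphs", *Cybernetics*, 23 (1987) 8–13.

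[5] P. Keevash, "The existence of designs II", arXiv:1802.05900.

[6] D. Kotlar and R. Ziv, "Decomposition of bi-colored square arrays into balanced diagonals", arXiv:1508.03751.

[7] C. McDiarmid, "Concentration for independent permutations", *Combinatorics, Probability and Computing*, 11 (2002) 163–178.

[8] Y. Xue and Y. Zhou, "A discrepancy dichotomy for 1-factorizations of signed complete bipartite graphs", arXiv:2605.25444.

[9] T. Yi, K. G. Murty and C. Spera, "Matchings in colored bipartite networks", *Discrete Applied Mathematics*, 121 (2002) 261–277.
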